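# When Complementarity Is Enough: The Guaranteed Routing Gain of an LLM Advisor Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of LLM advisors can have large oracle headroom and still give no routing gain. We determine the gain that the joint law of correctness guarantees to a router that sees which advisors agree, whatever the wrong answers are. This *floor* is a fractional packing number minus the primary's accuracy, and its linear program has exponentially many variables. Our main theorem shows that a shared difficulty axis makes the solution simple. For every $\varepsilon$, a randomized router consulting $r(\varepsilon)$ weighted votes comes within $\varepsilon$ of the floor, whatever the number $N$ of advisors and their competence curves. Certifying the floor to a fixed small accuracy therefore takes $\Theta(N)$ examples under shared difficulty. It takes exponentially many if one knows only that every sub-pool is redundant. We also locate a sharp onset of gain. Independent advisors of small accuracy $p$ guarantee exactly nothing until $N$ reaches an explicit multiple of $p^{-3}$, and their guaranteed accuracy then rises to $1/\lfloor1/p\rfloor$.

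## 1. Introduction

A multi-agent LLM system collects answers from several advisors and commits to one. Its designer wants to know whether this selection will beat the primary, the best single advisor. The usual evidence is a matrix recording who was right on which example. Sun and Yang [1] showed that complementarity in this matrix is necessary for gain but not sufficient. They also showed that their Boolean structural conditions cannot close the gap, and they left a quantitative structural criterion open.

If the gate is arbitrary, the matrix guarantees nothing, since the gate may be independent of correctness. A system that has collected the answers, however, always has one signal: who agrees with whom. We ask how much gain the correctness law guarantees to such a system, which router obtains it, and how many examples certify it.

**Thesis: guaranteed gain is an obstruction to packing.** A group of wrong advisors can deceive a router by looking like a group that is sometimes right. Different answers have disjoint groups of supporters. Gain is therefore forced exactly when the likely sets of correct advisors cannot be packed disjointly as efficiently as the primary's accuracy would allow.

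**Findings in brief.** A large pool of independent advisors of accuracy $0.4$ guarantees accuracy close to $0.5$, although no deterministic router guarantees more than $0.4$. A redundant pool can guarantee its whole oracle headroom. On the OpenRCA Bank pool of [1], the floor is zero.

**Proof status.** All results are proved below, using standard tools that we cite. Proposition 1 is linear programming duality, and Proposition 2 mainly transfers classical bin-packing arguments. The principal new results are Theorems 1–3. The number $r(\varepsilon)$ comes from a compactness argument and is not explicit.

### Contributions

1. **An exact criterion.** The floor is $\chi(P)-p_1$, where $\chi(P)$ is the weighted fractional chromatic index of the correctness law (Proposition 1).
2. **The form of near-optimal routers.** Under shared difficulty, a number of weighted votes independent of $N$ suffices. Competences may be heterogeneous and arbitrarily close to $0$ or $1$ (Theorem 1).
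3. **A sharp threshold.** For weak exchangeable pools with a log-concave number of correct advisors, one tail mean asymptotically decides between a positive floor and a floor of exactly zero (Theorem 2).
4. **The cost of certification.** It is independent of $N$ for exchangeable pools, linear under shared difficulty, and exponential for general redundant pools (Theorem 3).

## 2. Related Work

### 2.1 LLM routing and answer aggregation

Sun and Yang [1] certify the gain of a fixed router. They explain redundancy by shared difficulty, a mechanism also familiar from software reliability [2]. Shihab et al. [3] separate oracle opportunity from the value of a declared signal and give confidence intervals for both. In these works the correctness law supplies a ceiling on gain. We study the floor.

Self-consistency [4] selects the plurality answer, and its accuracy can fall far below oracle coverage [5]. Recent theory treats the learning of plurality weights [6] and finite-budget voting under a specified answer law [7]. We optimize over all routers and leave the wrong answers unspecified.

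### 2.2 Jury theorems and robust aggregation

For independent experts and two alternatives, one weighted majority vote is optimal [8], and its weights can be learned [9]. Theorem 1 is an approximate counterpart for dependent experts and open-ended answers. The plurality jury theorem [10] assumes that the truth is each voter's most likely answer, which we do not.

Minimax aggregation of binary predictions appears in [11,12]. Proposition 1 is an instance of the minimax principle for an unknown coarsening mechanism in [13]. Deterministic guarantees correspond to intersecting families, which distributed computing studies as coteries [14].

### 2.3 Packing and dimension reduction

For exchangeable pools our program is the Gilmore–Gomory relaxation of bin packing [15], and its solutions are dual-feasible functions [16,17]. We borrow linear grouping from [18]. Lemma 2 is a discrete relative of known density conditions for complete mixability [19].

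Theorem 1 is close in spirit to junta approximation of intersecting families [20] and dimension reduction for non-interactive simulation [21]. Those results concern powers of a fixed distribution. Ours is uniform over non-identical and nearly degenerate coordinates, and it preserves the packing constraints exactly. The proof uses Le Cam's representation of limiting power functions [22].

## 3. A Theory of Guaranteed Routing Gain

### 3.1 Setup and the packing identity

**Definition 1 (pool, completion, floor).** Each of $N$ advisors returns an answer. Equivalent answers are identified, and exactly one possible answer is correct. Let $S\subseteq[N]$ be the set of correct advisors and $P$ its law. Put $p_j=P(j\in S)$, with $p_1=\max_jp_j$.

The router sees the partition $\Pi$ of the advisors by answer. A *completion* of $P$ is a joint law of $(S,\Pi)$ in which $S\sim P$ and $S$ is either empty or a block of $\Pi$. The *floor* is

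$$\underline\Phi(P)=\min_{\text{completions}}\ \mathbb E\max_j\Pr(j\in S\mid\Pi)-p_1 .$$

This is the least value that the informativeness $\Phi$ of [1] can take for a gate that reveals agreement.

**Definition 2 (score).** A *score* is a function $f:2^{[N]}\to[0,1]$ with $f(\emptyset)=0$ and $\sum_af(S_a)\le1$ whenever the sets $S_a$ are pairwise disjoint. Its router outputs the answer of block $B$ with probability $f(B)$ and gives any remaining probability to the primary. Write $P(f)=\mathbb E_Pf(S)$ and $\chi(P)=\max_fP(f)$.

**Proposition 1 (packing identity).** *For every $P$,*

$$\boxed{\ \underline\Phi(P)=\chi(P)-p_1 .\ }$$

*The router of an optimal score achieves at least this gain under every completion.*

*Proof.* The router of $f$ is correct with probability at least $P(f)$. Conversely, duality gives weights $W(\Pi)\ge0$ of total mass $\chi(P)$ with $\sum_{\Pi\ni S}W(\Pi)\ge P(S)$ for all nonempty $S$. Given a nonempty $S$, draw $\Pi\ni S$ with probability proportional to $W(\Pi)$. Then $\Pr(S,\Pi)\le W(\Pi)$, so the Bayes accuracy $\sum_\Pi\max_{S\in\Pi}\Pr(S,\Pi)$ is at most $\chi(P)$. ∎

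Three reductions will be used throughout.

- Any router has worst-case accuracy $P(f)$ for the score $f(B)=\min_{\Pi\ni B}\Pr(\text{select }B\mid\Pi)$. So it suffices to study scores.
- Replacing $f(S)$ by $\max_{S'\subseteq S}f(S')$ makes an optimal score monotone.
- For exchangeable $P$, averaging over permutations makes an optimal score a nondecreasing function of $|S|$.

**Remark 1 (side information).** Suppose a further gate $T$ has known joint law with $S$. Conditioning on $T$ gives the floor $\mathbb E\,\chi(P(\cdot\mid T))-p_1$.

**Remark 2 (the independence baseline does not decide).** Following [1], let $\mathcal E$ be the oracle accuracy minus $1-\prod_j(1-p_j)$, and call a pool *redundant* if $\mathcal E\le0$. Take $N=3$. If $S$ is a uniform singleton, then $\mathcal E>0$ and the floor is zero. If $S$ is empty with probability $1/2$ and otherwise a uniform pair, then $\mathcal E<0$, yet majority guarantees the whole headroom of $1/6$.

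### 3.2 Optimal routers: boundedly many weighted votes

For $q\in[0,1]^N$, let $\mu_q$ be the law under which each $j$ belongs to $S$ independently with probability $q_j$.

**Definition 3.** A *shared-difficulty law* is $P=\int_0^1\mu_{q(d)}\,\mathrm dd$ with every $q_j$ nondecreasing. After a quantile transformation, this is the model of [1, Proposition 2].

A *vote* is a function $\mathbf 1\{\sum_{j\in S}u_j\ge c\}$ with all $u_j\ge0$. An *$r$-vote score* is a score that is a nondecreasing function of $r$ votes.

**Theorem 1 (structure).** *For every $\varepsilon>0$ there is an integer $r(\varepsilon)$ with the following property. For every $N$ and every shared-difficulty law $P$, some $r(\varepsilon)$-vote score $g$ satisfies*

$$P(g)\ge\chi(P)-\varepsilon .$$

*The same holds for every mixture of $K$ product laws, with $r=r(K,\varepsilon)$.*

The router applies $r$ weighted threshold tests to the supporters of each answer. It then reads that answer's selection probability from a table.

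*Proof sketch.* Monotonicity reduces the problem to finitely many difficulty classes. A combination of classes that is far from packable is excluded by a few votes. For the other combinations, the obstruction splits into a few influential advisors, a Poisson part and a Gaussian part. We perturb the competences along the Gaussian part, record the response of an optimal score, and remove a Gaussian smoothing from that response. A Fisher-information inequality shows that this deconvolution preserves every packing constraint. The full proof is in Appendix A. ∎

### 3.3 How much shared difficulty can guarantee

For a law $\nu$ on $[0,1]$, consider measures $W$ on finite tuples $(x_a)$ of nonnegative numbers with $\sum_ax_a\le1$, such that $\int\sum_a\delta_{x_a}\,\mathrm dW=\nu$ on $(0,1]$. The *packing constant* $c(\nu)$ is the infimum of their total masses.

**Proposition 2.**

*(a) Under shared difficulty with all competences at most $\bar q$,*

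$$\chi(P)\le\frac{p_1}{1-\min(\bar q,1/2)}\le2p_1 .$$

*(b) Let $P_N$ describe $N$ conditionally independent advisors with common competence $Q\sim\nu$. Then $\chi(P_N)\uparrow c(\nu)$. For independent advisors of accuracy $p$, the limit is $1/\lfloor1/p\rfloor$.*

*(c) If $\nu=\mathrm{Beta}(\alpha,\beta)$ with $\alpha\le1$ and $N\ge3$, the floor is positive exactly when $p_1>1/2$. In that case majority is optimal.*

The proof is in Appendix B. Letting $p\downarrow1/2$ in (b) shows that the factor $2$ in (a) is sharp. The proof also shows that the limit in (b) requires no collusion: the worst case is approached by advisors who sample their answers independently given the prompt.

### 3.4 A sharp threshold for weak advisors

Let $P$ be exchangeable with accuracy $p$, and let $w$ be the probability mass function of $X=|S|$. Put $k=\lfloor1/p\rfloor$ and define $\vartheta\in[0,1)$ by

$$p=\frac{\vartheta}{k+1}+\frac{1-\vartheta}{k}.\tag{1}$$

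Suppose $\vartheta>0$. Let $\underline x$ be the mean of $X/N$ over the lowest $\vartheta$-fraction of its distribution, splitting an atom if necessary. Define the *spread index*

$$\Lambda=\frac{p-\underline x}{p-1/(k+1)} .$$

**Theorem 2 (threshold).**

*(a) If $\Lambda<1$, then $\underline\Phi(P)>0$.*

*(b) Consider a sequence of exchangeable pools with $p\to0$, $\vartheta\to\theta\in(0,1)$ and $\operatorname{Var}X\to\infty$. Suppose $w$ is log-concave and $w(s)\le w(N-s)/2$ for $s\ge3N/4$. If $\liminf\Lambda>1$, then eventually $\underline\Phi(P)=0$.*

*Proof of (a).* Let $c$ be a $\vartheta$-quantile of $X/N$. Since $\underline x>1/(k+1)$, equation (1) puts the mean of the remaining upper part below $1/k$. Hence $1/(k+1)<c<1/k$.

Let $Ax-B$ be the line through $(\frac1{k+1},\frac1{k+1})$ and $(c,\frac1k)$. Then $B>0$ and $A-(k+1)B=1$. Set

$$f(S)=\min\{1/k,\ (A|S|/N-B)_+\}.$$

Any $k$ sets have total value at most $1$. Any $\ell\ge k+1$ disjoint sets of positive value have total at most $A-\ell B\le1$. So $f$ is a score, of the piecewise-linear kind used in bin packing [16]. Finally,

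$$P(f)\ge\frac1k-A\vartheta(c-\underline x)>\frac1k-\vartheta\Big(\frac1k-\frac1{k+1}\Big)=p .\qquad∎$$

Part (b) needs a packing with no waste at all, including in the extreme tails. It is proved in Appendix C.

**Corollary 1 (cubic law).** *Let $p\to0$ with the fractional part of $1/p$ tending to $\theta\in(0,1)$. The least number of independent advisors of accuracy $p$ that has a positive floor is*

$$N^\star=(1+o(1))\Big(\frac{\varphi(z_\theta)}{\theta(1-\theta)}\Big)^2p^{-3},$$

*where $\varphi$ is the standard normal density and $z_\theta$ its $\theta$-quantile. At $\theta=1/2$ the constant is $8/\pi$.*

*Proof.* We have $\vartheta\to\theta$ and $p-1/(k+1)\sim(1-\theta)p^2$. For $N\asymp p^{-3}$, the central limit theorem gives $p-\underline x\sim\sqrt{p/N}\,\varphi(z_\theta)/\theta$. The binomial law satisfies the hypotheses of (b). Apply Theorem 2 just above and just below the stated size. The floor is nondecreasing in $N$, because a score may ignore an advisor. ∎

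This gain requires randomization. A deterministic router's score is the indicator of an intersecting family, and for $p\le1/2$ such a family has product measure at most $p$ [23].

## 4. The Certification Protocol

A protocol reads $m$ independent rows of the correctness matrix and returns a score $\widehat f$ and a number $\widehat\gamma$. It does not need the recorded answers. In this section the primary may be any designated advisor.

The protocol is *valid* if, for every law $P$, we have $P(\widehat f)-p_1\ge\widehat\gamma$ with probability at least $1-\delta$. It is *$\varepsilon$-tight* on a class if, for each $P$ in the class, with probability at least $1-\delta$,

$$P(\widehat f)-p_1\ \ge\ \widehat\gamma\ \ge\ \chi(P)-p_1-\varepsilon .$$

Modelling assumptions thus affect only tightness. A valid certificate also survives any later change in the wrong answers.

**Theorem 3 (certification cost).** *Let $\varepsilon$ and $\delta$ be below a small absolute constant, and let $N$ exceed an absolute constant. The least sample size $m^\star$ of a valid, $\varepsilon$-tight protocol satisfies the following bounds, where $c,C>0$ are absolute.*

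*(a) On exchangeable laws, $m^\star\le C\varepsilon^{-2}\log(1/\delta)$, and a polynomial-time protocol attains this bound.*

*(b) On shared-difficulty laws,*

$$cN/\varepsilon^2\ \le\ m^\star\ \le\ C(\varepsilon)\,\big(N+\log(1/\delta)\big).$$

*Also $m^\star\le C\big(\varepsilon^{-3}N\log N+\varepsilon^{-2}\log(1/\delta)\big)$.*

*(c) On laws for which every sub-pool is redundant, $m^\star\ge\frac14\binom N{N/2}$ for even $N$. On all laws, $m^\star\le C\varepsilon^{-2}(2^N+\log(1/\delta))$.*

**Protocol.** Fix the class $\mathcal F$ of scores given in Appendix D, where the theorem is proved.

1. Choose $\widehat f\in\mathcal F$ to maximize the empirical mean $\widehat P(f)$.
2. Set $\widehat\gamma=\widehat P(\widehat f)-\widehat p_1-\varepsilon/4$.
3. Deploy the router of $\widehat f$ if $\widehat\gamma>0$, and keep the primary otherwise.

## 5. Case Study: Three Advisors

### 5.1 The floor on OpenRCA Bank

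For $N=3$, put $x_j=f(\{j\})$, so that $\sum_jx_j\le1$. The best remaining values are $f([3]\setminus\{j\})=1-x_j$ and $f([3])=1$. The vertices of this simplex are majority and the three single advisors. Hence

$$\chi(P)=\max\{p_1,\ P(|S|\ge2)\}.$$

On the 135 Bank incidents of [1], the advisors are correct 52, 39 and 20 times, and at least one is correct 65 times. So at most $111-65=46$ incidents have two or more correct advisors. Since $46<52$, the empirical floor is zero despite 9.6 points of headroom. Any gain on this pool must rest on information beyond the correctness matrix.

### 5.2 Limitations

The floor is a worst case, and widely scattered wrong answers can allow more gain. The model assumes that equivalent answers can be recognized and that all advisors are queried. For heterogeneous pools we give neither an explicit $r(\varepsilon)$ nor a polynomial-time learner. The optimal dependence on $\varepsilon$ in Theorem 3(b) is open. We report no new experiments.

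## 6. Conclusion

Complementarity guarantees gain to a router that sees agreement exactly when $\chi(P)>p_1$. Shared difficulty limits the guaranteed accuracy to twice that of the primary. It also makes the guarantee usable: boundedly many weighted votes approach it, and linearly many examples certify it. Redundancy alone gives neither property.

## Overview of the Technical Appendices

Appendices A–D prove Theorem 1, Proposition 2, Theorem 2(b) and Theorem 3, in that order. We repeatedly use the Hellinger bound

$$\mathrm{TV}(\mu_q,\mu_{q'})^2\le\sum_j\min\Big\{\frac{(q_j-q_j')^2}{q_j(1-q_j)},\ 2|q_j-q'_j|\Big\}.\tag{2}$$

We also use a simple coupling. If $\sum_aq^a_j\le1$ for all $j$, then sets with laws $\mu_{q^a}$ can be made disjoint: assign each advisor $j$ independently to set $a$ with probability $q^a_j$.

## Appendix A. Proof of the Structure Theorem

**Proposition 3.** *For all $K$ and $\varepsilon>0$ there is $r$ with the following property. For every $N$, all $q^1,\dots,q^K\in[0,1]^N$ and every score $f$, some $r$-vote score $g$ has $\mu_{q^i}(g)\ge\mu_{q^i}(f)-\varepsilon$ for every $i$.*

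This gives Theorem 1 for mixtures. For shared difficulty, take a monotone optimal $f$ and put $q^i=q((i-1)/K)$. Both $\mu_{q(d)}(f)$ and $\mu_{q(d)}(g)$ are nondecreasing in $d$, so

$$P(g)\ge\frac1K\sum_i\mu_{q^i}(g)\ge\frac1K\sum_i\mu_{q^i}(f)-\varepsilon\ge P(f)-\frac1K-\varepsilon .$$

Taking $K=\lceil1/\varepsilon\rceil$ and halving $\varepsilon$ proves Theorem 1.

We need a form of Le Cam's representation theorem [22, Chapters 9 and 15]. Throughout, $\Gamma$ is a standard Gaussian vector.

**Lemma 1.** *For each $n$, let $\nu_n$ be a product law and $\Psi_n$ a $[0,1]$-valued statistic. Let $\zeta_{n,j}$ be centred functions of coordinate $j$ with values in a fixed Euclidean space. Suppose $\max_j\|\zeta_{n,j}\|_\infty\to0$ and $\sum_j\operatorname{Cov}\zeta_{n,j}\preceq I+o(1)$. Then, along a subsequence, there is a measurable $\phi$ with values in $[0,1]$ such that for every $y$,*

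$$\mathbb E_{\nu_n}\Big[\Psi_n\prod_j(1+\langle y,\zeta_{n,j}\rangle)\Big]\to\mathbb E\,\phi(y+\Gamma).$$

*Proof.* Along a subsequence, the summed covariance tends to some $J\preceq I$ and $(\Psi_n,\sum_j\zeta_{n,j})\Rightarrow(\Psi,W)$. Lindeberg's theorem gives $W\sim\mathcal N(0,J)$. By Taylor expansion, the product converges jointly to $\exp(\langle y,W\rangle-y^\top Jy/2)$. The products are eventually nonnegative, and they and their limit have mean one, so they are uniformly integrable.

The limit of the expectation is therefore $\mathbb E\psi(W_y)$, where $\psi(w)=\mathbb E[\Psi\mid W=w]$ and $W_y\sim\mathcal N(Jy,J)$. Take $\phi(x)=\mathbb E\psi(Jx+\xi)$ with $\xi\sim\mathcal N(0,J-J^2)$. ∎

*Proof of Proposition 3.* Suppose the claim fails for some $K$ and $\varepsilon$. Choose a sequence of instances whose $n$th member admits no suitable $n$-vote score. We will build suitable scores with a fixed number of votes along a subsequence, which is a contradiction.

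We suppress $n$ and pass to subsequences freely. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in the advisor $j$. Fix an integer $L\ge2/\varepsilon$, and call $i\in[K]$ a *class*.

### Step 1. Heavy and light patterns

A *pattern* is a tuple $\tau=(\tau_1,\dots,\tau_\ell)$ of classes with $\ell\le L$, repetitions allowed. With the convention $0/0=0$, put

$$v^i_j=q^i_j(1-q^i_j),\qquad e^\tau_j=\sum_aq_j^{\tau_a}-1,$$

$$b^\tau_j=\frac{(e_j^\tau)_+}{\max_av_j^{\tau_a}+(e_j^\tau)_+},\qquad h^\tau_j=b^\tau_je^\tau_j .$$

We may assume that each $H^\tau=\sum_jh^\tau_j$ either tends to infinity ($\tau$ is *heavy*) or stays bounded ($\tau$ is *light*). For heavy $\tau$ and a class $i$ occurring in it, consider the vote

$$\langle b^\tau,\mathbf 1_S-q^i\rangle\ge-H^\tau/(2L).\tag{3}$$

Under $\mu_{q^i}$ the left side has mean zero and variance at most $H^\tau$. So (3) holds with probability $1-o(1)$.

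On the other hand, for disjoint sets $S_a$ and any nonnegative vector $u$,

$$\sum_a\langle u,\mathbf 1_{S_a}-q^{\tau_a}\rangle\le-\langle u,e^\tau\rangle.\tag{4}$$

Since $\langle b^\tau,e^\tau\rangle=H^\tau$, disjoint sets $S_a$ cannot all satisfy (3) with $i=\tau_a$.

Now define

$$h_j=\max_{\tau\text{ light}}h^\tau_j,\qquad s^i_j=\sqrt{h_j(v^i_j+h_j)} .$$

Then $\sum_jh_j\le B$ for a constant $B$. For every light $\tau$,

$$e^\tau_j\le2\max_as_j^{\tau_a},\qquad\sum_a(q_j^{\tau_a}-2s_j^{\tau_a})_+\le1.\tag{5}$$

To verify this, suppose $e=e_j^\tau>0$, and let position $a$ have the largest variance $v$. The first inequality follows from $e^2\le h_j(v+e)$. If $q_j^{\tau_a}\ge e$, lowering position $a$ already gives the second. Otherwise $v<e$, so $h_j\ge e/2$. Then every position is lowered either by at least $e$ or to zero, and the second inequality follows again.

By (2), changing $q^i_j$ by at most $\lambda s^i_j$ contributes at most $3(\lambda+\lambda^2)h_j$ to the bound on squared total variation.

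### Step 2. Grouping the advisors

Fix a small $\rho\in(0,1/2)$, to be chosen in terms of $B$ and $\varepsilon$. For advisors with $h_j>0$, consider the following ratios, over all classes and patterns:

$$\frac{q^i}{h},\quad\frac{1-q^i}{h},\quad\frac{v^i}{h},\quad\frac{s^i}{s^{i'}},\quad\frac{e^\tau}{s^i},\quad\frac{hv^i}{(s^{i'})^2},\quad\frac{hq^iq^{i'}}{(s^{i''})^2},\quad\frac{hq^ie^\tau}{(s^{i'})^2}.\tag{6}$$

We partition the advisors into three parts:

- a set $I_0$ of fixed size;
- a *remainder* of total $h$-weight at most $\rho$;
- a fixed number of *groups* $I_t$, on which $\max_jh_j\to0$ and $H_t=\sum_{j\in I_t}h_j$ has a positive limit.

We arrange that on each group, each ratio in (6) satisfies:

> **(R)** It tends uniformly to $0$, to $+\infty$ or to $-\infty$; or it has constant sign and absolute value in $[c,\ c+\rho\min(1,c)]$ for a constant $c>0$.

To construct the partition, order the $h_j$ decreasingly and let each converge. Let $I_0$ be an initial segment beyond which the limits sum to less than $\rho/2$. Put a slowly growing further segment, of weight at most $\rho/2$, in the remainder. Put the advisors with $h_j=0$ there too. Those left have $\max_jh_j\to0$.

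Place mass $h_j$ at the ratio vector of each advisor left, in a compact power of $[-\infty,\infty]$. Take a weak limit of these measures. Partition each axis into the points $0,\pm\infty$ and countably many intervals short enough to satisfy (R) with room to spare.

By inner regularity, finitely many disjoint compact sets, each of positive mass and inside one product cell, carry all but less than $\rho/2$ of the limit. Let $I_t$ consist of the advisors in a slowly shrinking neighbourhood of the $t$th compact set. Add all other advisors to the remainder.

On a given group, say that classes $i$ and $i'$ have the same *level* if $s^i\asymp s^{i'}$. By (R), levels are totally ordered by magnitude. Put $\sigma^i_j=s^{i^*}_j$, where $i^*$ is the first class at the level of $i$.

Call $i$ *regular* on the group if $v^i/h\to\infty$. In that case

$$h=o(\sigma^i),\qquad\sigma^i=o(v^i),\qquad c\le\frac{hv^i}{(\sigma^i)^2}\le(1+\rho)c\tag{7}$$

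for some $c=c(i,t)>0$.

Otherwise $i$ is *sparse*, meaning $q^i=O(h)$, or *full*, meaning $1-q^i=O(h)$. These classes have $s^i=O(h)$, so they lie below every regular level. The *exceptional points* of $S$ are its members in a sparse group and its non-members in a full group.

### Step 3. Limit tables

A *record* $d$ for class $i$ consists of a subset of $I_0$ and a count $d_t$ for each group where $i$ is not regular. The record $d(S)$ consists of $S\cap I_0$ and the numbers of exceptional points.

Let $x$ have one coordinate for each group where $i$ is regular. Define a law $\mathsf K_i(d,x)$ on sets by treating the parts independently:

- On $I_0$, use the recorded subset.
- On the remainder, include $j$ with probability $(q^i_j-2s^i_j)_+$.
- On a regular group, include $j$ with probability $q^i_j-5\rho s^i_j+x_t\sigma^i_j$. By (7), this lies in $(0,1)$ for large $n$.
- On any other group, place the exceptional points at $d_t$ independent draws from the distribution $(h_j/H_t)_{j\in I_t}$.

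Averaging $\mathsf K_i(d(S),0)$ over $S\sim\mu_{q^i}$ gives a law within total variation

$$C\big(\sqrt\rho+\sqrt{\rho B}+\rho B\big)+o(1)\tag{8}$$

of $\mu_{q^i}$, with $C$ absolute. The first two terms come from the last sentence of Step 1.

For the third term, (R) lets us change the probabilities of exceptional points to $ch_j$, for a constant $c\ge0$, at cost $\rho H_t+o(1)$. The resulting points are within $o(1)$ of a Poisson process, which is invariant under redrawing its locations. Each such group therefore costs at most $2\rho H_t+o(1)$.

On a regular group define

$$u^{i,t}_j=\frac{h_j\mathbf 1\{j\in I_t\}}{H_t\sigma^i_j},\qquad Z^i_t(S)=\langle u^{i,t},\mathbf 1_S-q^i\rangle .$$

These weights tend to zero. Under $\mu_{q^i}$, the $Z^i_t$ are independent of each other and of $d(S)$, and $Z^i_t\Rightarrow\mathcal N(0,\beta^i_t)$. By (7),

$$0<\beta^i_t\le\frac{(1+\rho)c}{\lim H_t}.$$

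The Fisher information of $\mathsf K_i(d,x)$ for $x_t$ at $0$ is

$$(1+o(1))\sum_{j\in I_t}\frac{(\sigma^i_j)^2}{v^i_j}\le\frac{H_t}{c}+o(1).$$

Apply Lemma 1 with $x_t=\sqrt{(1-\rho)\beta^i_t}\,y_t$, and diagonalize over the countably many records. The limit of $\mathsf K_i(d,x)(f)$ is then a $[0,1]$-valued function smoothed by independent Gaussians of variances $(1-\rho)\beta^i_t$. Absorbing part of this smoothing gives

$$\mathsf K_i(d,x)(f)\to\mathbb E\,G_i(d,x+\xi^i),\qquad\xi^i\sim\mathcal N\big(0,(1-\rho)^2\operatorname{diag}(\beta^i_t)\big),\tag{9}$$

where $G_i(d,\cdot)$ is continuous with values in $[0,1]$.

The records $d(S)$ are tight, and $(1-\rho)Z^i\Rightarrow\xi^i$. So (8) and (9) at $x=0$ give, for small enough $\rho$ and large $n$,

$$\mathbb E_{\mu_{q^i}}G_i\big(d(S),(1-\rho)Z^i(S)\big)\ge\mu_{q^i}(f)-\varepsilon/4.\tag{10}$$

### Step 4. The candidate

Say that $S$ *passes* $(i,d,z)$ if all of the following hold.

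1. Inequality (3) holds for every heavy pattern containing $i$.
2. $\langle u^{i',t},\mathbf 1_S-q^i\rangle\ge-\epsilon_n$ whenever $i'$ is regular on $I_t$ and has higher level than $i$.
3. $Z^i_t(S)\ge z_t$ on every regular group.
4. $S$ contains the recorded subset of $I_0$, has at least $d_t$ members in each sparse group, and has at most $d_t$ non-members in each full group.

The statistic in condition 2 has variance at most $H_t^{-2}\sum_{j\in I_t}h_j(s^i_j/\sigma^{i'}_j)^2=o(1)$. Choose $\epsilon_n\to0$ slowly enough that condition 2 holds with probability $1-o(1)$.

Restrict $d$ to a large finite set and $z$ to a large, fine, finite grid, both independent of $n$. Define

$$g_0(S)=\max\{G_i(d,(1-\rho)z):S\text{ passes }(i,d,z)\},$$

with an empty maximum equal to zero. This is a nondecreasing function of a fixed number of votes. Taking $d=d(S)$ and rounding $Z^i(S)$ down to the grid, (10) and continuity give

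$$\mu_{q^i}(g_0)\ge\mu_{q^i}(f)-\varepsilon/2.\tag{11}$$

**Claim.** Let $\ell\le L$. Suppose that for infinitely many $n$, disjoint sets $S_1,\dots,S_\ell$ pass fixed triples $(\tau_a,d_a,z_a)$. Then, with $x_a=(1-\rho)z_a$,

$$\sum_aG_{\tau_a}(d_a,x_a)\le1.\tag{12}$$

Steps 5 and 6 prove this, working along those values of $n$. By Step 1, $\tau$ is light.

### Step 5. A disjoint coupling

We construct disjoint random sets $S'_a$ whose laws are within $o(1)$ of $\mathsf K_{\tau_a}(d_a,x_a)$. On $I_0$, the recorded subsets are already disjoint. On the remainder, use (5). The boundedly many draws of exceptional points below are distinct with probability $1-o(1)$. If they are not, make all the sets empty.

*A group with no regular position.* By (5), at most one position is full. If none is, give the positions separate draws. If one is full, condition 4 and the disjointness of the $S_a$ show that its count is at least the sum of the other counts. Draw its non-members first, and give disjoint sublists of them to the other positions.

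*A group $I_t$ with a regular position.* Let $\sigma$ and $u$ be the scale and the weights of the highest level in $\tau$. Let $v$ be the variance of one position at that level, and put $s_j=\max_as_j^{\tau_a}\asymp\sigma_j$.

No position is full. Otherwise $e_j^\tau\ge v_j-O(h_j)$, which contradicts (5) and (7). For regular positions put

$$\pi_{a,j}=q_j^{\tau_a}-5\rho s_j^{\tau_a}+x_{a,t}\sigma_j^{\tau_a}.$$

Let $\bar z$ be the sum of $z_{a,t}$ over the positions at the highest level. Then

$$\sum_a\pi_{a,j}-1\le e^\tau_j-5\rho s_j+(1-\rho)\sigma_j\bar z+o(\sigma_j).\tag{13}$$

If $e^\tau/\sigma\to-\infty$, the right side is eventually negative.

Otherwise $e^\tau/\sigma$ is bounded, by (5) and (R). Inequality (4) and conditions 2 and 3 give $\bar z\le-\langle u,e^\tau\rangle+o(1)$. The number $\langle u,e^\tau\rangle$ is a weighted average of the ratios $e^\tau_j/\sigma_j$. These either tend to zero or share a sign and agree within a factor $1+\rho$. Hence

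$$e^\tau_j-(1-\rho)\sigma_j\langle u,e^\tau\rangle\le2\rho(e_j^\tau)_++o(\sigma_j)\le4\rho s_j+o(\sigma_j),$$

and the right side of (13) is again eventually negative.

We may therefore assign each $j\in I_t$ independently to regular position $a$ with probability $\pi_{a,j}$. It stays unassigned with the remaining probability $\pi_{0,j}$. Then draw the members of the sparse positions and delete them from the regular ones.

These deletions are negligible. Deleting one random point from a product set with probabilities $\pi_j$ gives the density

$$\sum_j\frac{h_j}{H_t}\,\frac{\mathbf 1\{j\notin S\}}{1-\pi_j}$$

relative to the original law. Its variance is $o(1)$ by (7).

### Step 6. Deconvolving the constraint

Fix a group with a regular position, and abbreviate $\sigma^a=\sigma^{\tau_a}$. Let $X_{a,j}$ indicate that $j$ is assigned to $a$. Put

$$Y_j=\Big(\frac{h_j}{\sigma^a_j}(X_{a,j}-\pi_{a,j})\Big)_a,\qquad\operatorname{Cov}Y_j=h_jM_j .$$

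We first show that, for a fixed positive semidefinite matrix $M$,

$$M_j=\widetilde M_j+o(1),\qquad M\preceq\widetilde M_j\preceq(1+\rho)M.\tag{14}$$

Sum over unordered pairs of outcomes, including the unassigned outcome $0$, and read $y_0/\sigma^0$ as $0$. Then

$$y^\top M_jy=h_j\sum_{\{a,b\}}\pi_{a,j}\pi_{b,j}\Big(\frac{y_a}{\sigma^a_j}-\frac{y_b}{\sigma^b_j}\Big)^2 .$$

Label each pair so that $b=0$ or the level of $b$ is at least that of $a$. The corresponding term is the coefficient $h_j\pi_{a,j}\pi_{b,j}/(\sigma^a_j)^2$ times either $(y_a-y_b)^2$ or $y_a^2+o(|y|^2)$. This coefficient is bounded, by (7) and $\pi_{b,j}\le1-\pi_{a,j}$.

Up to sign and an $o(1)$ error, the coefficient is a ratio in (6). For $b\ne0$, this holds because $\pi_{b,j}\sim q_j^{\tau_b}$. For $b=0$, use $\pi_{0,j}=-e^\tau_j+O(\sigma_j)$. The resulting error is $O(\sigma_j/(1-\pi_{a,j}))$, which is $o(1)$ because $1-\pi_{a,j}\ge(1-o(1))v_j$.

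By (R), each coefficient is therefore $o(1)$ or within $o(1)$ of an interval $[c,(1+\rho)c]$. This proves (14).

Let $\overline M=\lim\sum_j(h_j/H_t)\widetilde M_j$ and $H=\lim H_t$. Then $M\preceq\overline M\preceq(1+\rho)M$ and $\overline M_{aa}=H\beta^{\tau_a}_t$. Writing $+$ for the pseudoinverse, set

$$A_t=(1-\rho)(\overline M/H)^{1/2},\qquad\zeta_j=A_t\widetilde M_j^{+}Y_j .$$

The matrices $M$, $\widetilde M_j$, $\overline M$ and $A_t$ have the same range, and the pseudoinverses are bounded. Thus $\max_j\|\zeta_j\|_\infty\to0$, and

$$\sum_j\operatorname{Cov}\zeta_j=\sum_jh_jA_t\widetilde M_j^{+}A_t+o(1)\preceq(1+\rho)(1-\rho)^2I+o(1).$$

Tilt the assignment of $j$ by the density $1+\langle y_t,\zeta_j\rangle$. This changes $\pi_{a,j}$ by

$$\sigma^a_j\big(M_j\widetilde M_j^+A_ty_t\big)_a=\sigma^a_j\big((A_ty_t)_a+o(1)\big).$$

Do this on all such groups at once. Write $y=(y_t)$, and let $(Ay)_a$ be the vector of the $(A_ty_t)_a$ over the groups where $a$ is regular.

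The sets remain disjoint, and the deletions remain negligible. By (2) and (7), the law of $S'_a$ is now within $o(1)$ of $\mathsf K_{\tau_a}(d_a,x_a+(Ay)_a)$. Also, $(A\Gamma)_a$ has the law of $\xi^{\tau_a}$. So (9) shows that the tilted mean of $1-\sum_af(S'_a)$ tends to $\mathbb E\,D(y+\Gamma)$, where

$$D(y)=1-\sum_aG_{\tau_a}\big(d_a,\ x_a+(Ay)_a\big).$$

Since $f$ is a score, $1-\sum_af(S'_a)$ lies in $[0,1]$. Apply Lemma 1 to its conditional mean given the assignments. The same limit then equals $\mathbb E\,\phi(y+\Gamma)$ for some $\phi$ with values in $[0,1]$.

Gaussian convolution is injective on bounded functions, so $D=\phi\ge0$ almost everywhere. Since $D$ is continuous, $D(0)\ge0$. This is (12).

### Step 7. Conclusion

There are finitely many choices of triples in the Claim. For large $n$, therefore, $\sum_ag_0(S_a)\le1$ for every family of at most $L$ disjoint sets, empty sets included.

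Put $g=g_0\mathbf 1\{g_0>1/L\}$. No $L$ disjoint sets can all have positive $g$, and in particular $g(\emptyset)=0$. Thus $g$ is a score with a fixed number of votes. By (11) and $L\ge2/\varepsilon$, we have $\mu_{q^i}(g)\ge\mu_{q^i}(f)-\varepsilon$ for all $i$. This is the required contradiction. ∎

## Appendix B. Proof of Proposition 2

**(a)** The case $p_1=0$ is trivial. Fix a score $f$ and put $F(d)=\mu_{q(d)}(f)$. For a spacing $a>0$, draw $U$ uniformly from $(0,a)$ and take the levels $d_i=U+ia<1$, $i\ge0$. Then $P(f)=a\,\mathbb E\sum_iF(d_i)$.

By monotonicity, the sum of $q_j(d_i)$ over all levels but the last is at most $p_1/a$. With $a=p_1$, those levels can be coupled disjointly, so $\sum_iF(d_i)\le2$. With $a=p_1/(1-\bar q)$ and $\bar q<1$, all the levels can be, so $\sum_iF(d_i)\le1$.

**(b)** Put $F(x)=\mu_{(x,\dots,x)}(f)$. Then $F(0)=0$, and the disjoint coupling gives $\sum_aF(x_a)\le1$ whenever $\sum_ax_a\le1$. Integrating against $W$ gives $\chi(P_N)\le c(\nu)$.

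Conversely, duality gives weights of total mass $\chi(P_N)$ on integer tuples of sum at most $N$ that cover the law of $|S|$ on positive sizes. Delete surplus entries to make the covering exact. Split each tuple into tuples of at most $L$ entries, which adds mass at most $1/L$.

Pad with zeros, divide by $N$, and take a weak limit on the compact simplex. Since $|S|/N\Rightarrow Q$, we get $c(\nu)\le\lim_N\chi(P_N)+1/L$. Now let $L\to\infty$. For a point mass at $p$, the best tuple has $\lfloor1/p\rfloor$ entries.

To realize the bound without collusion, fix $W$. Give mass $\mathrm dW$ to each pair of a tuple and one of its positive entries, and declare that entry correct. The remaining mass goes to prompts with $Q=0$. Let each advisor independently return answer $a$ with probability $x_a$, and a wrong answer otherwise. Given the tuple and the answers, its positive entries are equally likely to be correct. So no router's accuracy exceeds the mass of $W$.

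**(c)** Suppose first that $\alpha\le\beta$. Pair each $x>1/2$ with $1-x$. The density left on $(0,1/2)$ is proportional to

$$\big(x(1-x)\big)^{\alpha-1}\big[(1-x)^{\beta-\alpha}-x^{\beta-\alpha}\big].$$

It is nonnegative and nonincreasing, so it is a mixture of uniform laws on intervals $(0,a]$.

These pack without waste, by a classical argument [17]. Choose $i$ with $2^{-i}<a\le2^{1-i}$. The interval $(2^{1-i}-a,a]$ is symmetric about $2^{-i}$, and $2^{i-1}$ symmetric pairs sum to one. Repeat on what remains. Thus $c(\nu)=p_1$, and the floor is zero for every $N$.

Now suppose $\alpha>\beta$. For $s>N/2$, the law $w$ of $|S|$ satisfies

$$\frac{w(s)}{w(N-s)}=\prod_{i=N-s}^{s-1}\frac{i+\alpha}{i+\beta}>1 .$$

Since $f(S)+f(S^c)\le1$, majority with value $1/2$ at ties is optimal. Its gain is $\sum_{s>N/2}(w(s)-w(N-s))(1-s/N)$, which is positive for $N\ge3$. ∎

## Appendix C. Proof of the Zero-Gain Side of the Threshold

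Call a measure on $\{0,\dots,N\}$ *perfect* if it is a nonnegative combination of counting measures of tuples with sum $N$. If $w$ is perfect, the coefficients sum to $\mathbb EX/N=p$. Every symmetric score then has mean at most $p$. So it suffices to prove that $w$ is perfect.

**Fillers.** Let $R$ be an integer, $t\ge2$ an even integer, and $h\ge1$. There are $t$ random integers with sum $R$, each within $h+1/2$ of $R/t$ and each taking any given value with probability at most $1/h$.

To construct them, write $R$ as a sum of $t/2$ integers $r$ within $1$ of $2R/t$. Split each $r$ as $u+(r-u)$, with $u$ uniform on the integers in $[r/2-h,\,r/2+h]$.

**Lemma 2.** *Let $\lambda$ be a law on the integers supported within $D$ of its mean $N/\ell$. Suppose $\lambda(u)\ge\kappa/h$ whenever $|u-N/\ell|\le2h$, where $h\ge1$ and $0<\kappa\le1$. If $\kappa\ell\ge2D/h+2$, then $\lambda$ is a mixture of empirical laws of $\ell$-tuples with sum $N$.*

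*Proof.* Otherwise, separation gives a function $g$ on the support with $\lambda(g)>0$ and $\sum_ag(s_a)\le0$ for every such tuple. Let $g^*$ be a supporting line at $N/\ell$ of the least concave majorant of $g$. It meets $g$ at support points $s_-\le N/\ell\le s_+$.

Put $\Delta=g^*-g\ge0$ and $\gamma=g^*(N/\ell)$. Then $\lambda(\Delta)<\gamma$, and every tuple has $\sum_a\Delta(s_a)\ge\ell\gamma$.

Let $t$ be the least even integer that is at least $2D/h$, so that $t\le\kappa\ell$. Choose $\ell-t$ entries from $\{s_-,s_+\}$ with sum within $D$ of $(\ell-t)N/\ell$. Complete the tuple with $t$ fillers. These lie within $2h$ of $N/\ell$, so each has $\mathbb E\Delta\le\lambda(\Delta)/\kappa$. Hence $\ell\gamma\le t\lambda(\Delta)/\kappa<\ell\gamma$, a contradiction. ∎

*Proof of Theorem 2(b).* Let $\mu=Np$ and $\sigma^2=\operatorname{Var}X$. It suffices to prove the claim along a further subsequence of any subsequence.

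We use the standard compactness of log-concave laws. Along a subsequence, $\sigma w(\lfloor\mu+\sigma y\rfloor)$ converges to a log-concave density $\psi(y)$ of mean zero and variance one, locally uniformly inside its support. Moreover,

$$\sigma w(s)\le Ce^{-|s-\mu|/(C\sigma)}.\tag{15}$$

This follows by interpolating $\log w$ linearly and combining the bound $\max w=O(1/\sigma)$ from [24] with [25, Proposition 2].

Since $X\ge0$, we have $\sigma=O(\mu)$. Since $\Lambda\ge1$ and $\mu-N\underline x\le\sigma/\sqrt\vartheta$, we also have $N/k^2=O(\sigma)$. Define the window

$$\mathcal W=\{s:|s-\mu|\le\sqrt k\,\sigma\},$$

which eventually lies below $3N/4$.

**Step 1: very large sizes.** Pair each $s\ge3N/4$ with $N-s$. This uses at most half the mass at any smaller size. By (15), the total mass used is $O(e^{-ck})$.

**Step 2: the other tails.** Choose $b>0$ with $[-2b,2b]$ interior to the support of $\psi$. For a size $s<3N/4$ above the window, let $t$ be the largest even integer with $(N-s)/t\ge\mu$. Then $t\asymp k$ and

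$$0\le(N-s)/t-\mu\le2\mu/t=O(\sigma).$$

Complete $s$ to a tuple of sum $N$ using $t$ fillers with $h=b\sigma$. They lie in $[\mu-2b\sigma,\ \mu+C_1\sigma]$ for a constant $C_1$.

We check that enough mass is available there. By (15), we can choose $C_2\ge C_1$ so that $u_0=\lceil\mu+C_2\sigma\rceil$ satisfies

$$w(u_0)\le e^{-1}\min_{|u-\mu|\le2b\sigma}w(u).$$

Log-concavity gives $w\ge w(u_0)$ throughout the filler range. It also bounds the mass above the window by $O(\sigma e^{-c\sqrt k})\,w(u_0)$. So the fillers use only an $O(ke^{-c\sqrt k})$ fraction of the mass at any point.

Treat sizes below the window symmetrically, taking the smallest even $t$ with $(N-s)/t\le\mu$.

**Step 3: the window.** The remaining measure is supported on $\mathcal W$ and is at least $w/3$ there. Normalize it to a law $w'$. Only mass $O(ke^{-c\sqrt k})$ was removed, so the mean changes by $o(N/k^2)$. Thus $w'$ has the same $k$, and its other parameters satisfy $\vartheta'\to\theta$ and $\Lambda'/\Lambda\to1$.

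Let $w'_-$ be the normalized lowest $\vartheta'$-fraction of $w'$, and let $w'_+$ be the normalized rest. Put

$$\lambda_\pm=\frac1{\Lambda'}\,w'_\pm+\Big(1-\frac1{\Lambda'}\Big)w' .$$

Then $w'=\vartheta'\lambda_-+(1-\vartheta')\lambda_+$. By the definition of $\Lambda'$ and by (1), the means of $\lambda_-$ and $\lambda_+$ are exactly $N/(k+1)$ and $N/k$.

Both laws dominate a fixed positive multiple of $w$ on $\mathcal W$. Their means lie between the means of $w'_-$ and $w'_+$, whose rescaled limits are interior to the support of $\psi$. Lemma 2 therefore applies with $h$ a small fixed multiple of $\sigma$, a fixed $\kappa>0$, $D=2\sqrt k\,\sigma$, and $\ell=k+1$ or $k$. Its size condition holds because $D/h=O(\sqrt k)$.

So $\lambda_-$ and $\lambda_+$ are perfect. Adding back the tuples of Steps 1 and 2 shows that $w$ is perfect. ∎

## Appendix D. Proof of the Certification Bounds

### D.1 Upper bounds

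Suppose that, under every $P$ and with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F}|\widehat P(f)-P(f)|\le\varepsilon/8,\qquad|\widehat p_1-p_1|\le\varepsilon/8.\tag{16}$$

Then the protocol of Section 4 is valid. It is $\varepsilon$-tight on any class of laws for which $\mathcal F$ always contains an $\varepsilon/2$-optimal score. It remains to choose $\mathcal F$.

*Exchangeable laws.* Use the scores $\phi(|S|)$ with

$$\phi\ge0,\qquad\phi(0)=0,\qquad\phi(N)\le1,\qquad\phi(s)+\phi(t)\le\phi(s+t).$$

The superadditive closure of a symmetric score has this form, so the class contains an optimum. Its members are nondecreasing, and the Dvoretzky–Kiefer–Wolfowitz inequality gives (16). The maximization is a linear program with $O(N^2)$ constraints.

*Shared difficulty, linear bound.* Use the $r$-vote scores with $r=r(\varepsilon/4)$ and values in multiples of $\varepsilon/4$. Theorem 1 and rounding down give an $\varepsilon/2$-optimal member. By Sauer's lemma, this class has at most

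$$(4/\varepsilon+1)^{2^r}\big(em/(N+1)\big)^{r(N+1)}$$

restrictions to $m\ge N+1$ points. The standard growth-function bound gives (16) once $m\ge C(\varepsilon)(N+\log(1/\delta))$.

*Shared difficulty, explicit bound.* Let $K=\lceil8/\varepsilon\rceil$. Replace $P$ by the uniform mixture of the laws $\mu_{q((i-1)/K)}$, with competences rounded down to multiples of $1/(KN)$. This changes the mean of any monotone score by at most $2/K$.

Because the competences are monotone in $i$, the number of such mixtures is at most

$$\binom{KN+K}{K}^N\le\big(e(N+1)\big)^{KN}.$$

Let $\mathcal F$ contain one monotone optimal score for each mixture. Its best member is $4/K$-optimal for $P$. Hoeffding's inequality and a union bound give (16).

*All laws.* Use all scores. The empirical law is within $\varepsilon/8$ of $P$ in total variation, with probability at least $1-\delta$, at the stated sample size.

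### D.2 The linear lower bound

Let the advisors be independent with accuracies $1/2+\gamma\xi_j$, where the $\xi_j$ are independent uniform signs. Call this law $P_\xi$. It is a shared-difficulty law. Put $a=\gamma\sqrt N$ and assume $a\le1/4$.

For large $N$, at least $N/3$ signs are positive with probability close to one. Majority among an odd number $n\ge N/4$ of those advisors has accuracy at least $1/2+ca$. Indeed, the derivative of its accuracy in the common competence is of order $\sqrt n$ on $[1/2,1/2+\gamma]$. Since always $\chi(P_\xi)\ge1/2-\gamma$, we get

$$\mathbb E\chi(P_\xi)\ge1/2+c_1a$$

for an absolute $c_1>0$. Choose $a=4\varepsilon/c_1$.

Given the protocol's output, put

$$\psi(S)=\frac{1+\widehat f(S)-\widehat f(S^c)}2\ \ge\ \widehat f(S).$$

This has mean $1/2$ under the uniform law. By (2), both $P_\xi(\psi)$ and $\chi(P_\xi)$ lie within $2a$ of $1/2$. For $\delta\le c_1/16$, tightness therefore forces

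$$\mathbb E P_\xi(\psi)\ge\mathbb E\chi(P_\xi)-\varepsilon-4a\delta\ge1/2+c_1a/2 .$$

Given the data, the signs remain independent. Their posterior means $b_j$ satisfy $\mathbb Eb_j^2\le32m\gamma^2$, because $\mathbb Eb_j^2$ is at most the squared Hellinger distance between the two possible laws of column $j$.

The posterior average of $P_\xi$ is the product law with accuracies $1/2+\gamma b_j$. By (2),

$$\mathbb EP_\xi(\psi)\le1/2+2\gamma\,\mathbb E\|b\|_2\le1/2+12a\gamma\sqrt m .$$

Comparing the two bounds gives $m\ge c/\gamma^2\ge c'N/\varepsilon^2$.

### D.3 The exponential lower bound

There are $n=\frac12\binom N{N/2}$ complementary pairs of $N/2$-sets. Choose one set from each pair independently and uniformly, and let $U$ be the uniform law on the chosen sets. Put

$$P=0.4\,\delta_\emptyset+0.4\,\delta_{[N]}+0.2\,U .$$

Any sub-pool of two or more advisors fails jointly with probability at least $0.4$. The product of its individual failure probabilities is at most $0.36$. So every sub-pool is redundant.

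The chosen sets and $[N]$ form an intersecting family, so $\chi(P)=0.6$. On a pair not seen in the sample, the chosen set has expected score at most $1/2$, since $\widehat f(S)+\widehat f(S^c)\le1$. Hence

$$\mathbb EP(\widehat f)\le0.5+0.1\,m/n .$$

For $\varepsilon,\delta\le1/40$, tightness requires $\mathbb EP(\widehat f)\ge(1-\delta)(0.6-\varepsilon)>0.55$. Thus $m\ge n/2$. ∎
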